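\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{A Short Proof of the Fairness Estimation Bound\\ for Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When records are incomplete, the fairness of a prediction model is often estimated by re-weighting the complete cases. Zhang and Long (2021) stated an explicit upper bound on the error of this estimate over a class of finite VC dimension or pseudo-dimension. We give a short proof of their bound, with the same constants, uniformly over the class, and by one argument for classification and regression. Symmetrization and covering numbers are replaced by rejection sampling, and the only learning-theoretic input is Sauer's lemma. The original statement needs one correction. Each of its two sampling terms $r$ must be read as $\max(r,r^2)$, which changes nothing unless the term exceeds $1$, the largest possible value of the estimand. We show that the uncorrected statement can fail at every $r>1$. We also give a brief proof of the accompanying lower bound, with probability $0.24$ in place of $7/1440$.
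\end{abstract}

\section{Introduction}

A model that is equally accurate for two groups among the complete cases of a data set need not be equally accurate for them in the population. The usual remedy is to weight each complete case by the inverse of its probability of being complete. The main theorem of Zhang and Long \cite[Theorem 1]{ZL} bounds the error of the resulting fairness estimate by a bias term and a sampling term for each group. For one model fixed in advance, the sampling term follows from Bennett's inequality \cite{Bennett}. The real content is the bound over the whole hypothesis class, which is asserted in \cite[Appendix A]{ZL} and is needed whenever the model is trained on the cases used to assess it.

The argument in \cite{ZL} follows the route of Vapnik and Chervonenkis \cite{VC}. It combines a ghost sample, a discretization, Haussler's packing theorem \cite{Haussler} for classification, a second covering theorem for regression, and Bennett's inequality. It assumes along the way that the deviation $t$ is at most $1$. It also bounds the probability of a deviation $t/8$ using the exponent for a deviation $t$, so as written it does not deliver the stated constants. We know of no other proof.

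Several lines of work are close to ours. Cortes, Mansour and Mohri \cite{CMM} bound importance-weighted risks through the second moment of the weights. Devroye \cite{Devroye}, Talagrand \cite{Talagrand} and Vayatis \cite{Vayatis} obtain sharp exponents for classes of sets, by longer arguments. Portier \cite{Portier} gives an elementary symmetrization proof of relative deviation bounds, and passes from sets to functions by integrating over a threshold, as we do. These results do not supply the constants of \cite{ZL}.

Our ingredients are known. The quantity in our Lemma~\ref{lem} is Shtarkov's integral \cite{Shtarkov}. Its logarithm is a maximal leakage, a notion applied to generalization in \cite{EGI}. Makur and Singh \cite{MS} bound this quantity by the expected number of distinct values in a coupling. Coupling many distributions through one stream of proposals is the correlated sampling of Broder, Kleinberg--Tardos and Holenstein; see \cite{Bavarian}. We have not seen these ideas combined with Sauer's lemma to prove a uniform deviation inequality.

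\medskip\noindent
{\bf Our contributions:} First, we prove the upper bound of \cite{ZL} from one counting lemma and Chernoff's method. We sample from the exponential tilts of all the models at once, and observe that only polynomially many different samples can come out. Second, we identify the range of validity of the original statement and give a version that holds at every confidence level. Third, we obtain the lower bound of \cite{ZL} from a fourth moment.

\section{Problem Formulation}

\subsection{Preliminaries on missing data}

We keep the notation of \cite{ZL}. A case $z=(x,y)\in\mathcal X\times[0,1]$ has a sensitive attribute $A\in\{0,1\}$ and an indicator $R$ of being fully observed. Let $\cD_{T_a}$ be the law of $z$ given $A=a$, and $\cD_{S_a}$ its law given $A=a$ and $R=1$. The missing data mechanism is arbitrary. We condition on the numbers $n_0\le n_1$ of complete cases in the two groups. The complete cases $z_{a,1},\dots,z_{a,n_a}$ are then independent draws from $\cD_{S_a}$.

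\subsection{Fairness estimand}

Let $\cH$ be a class of measurable models $g:\mathcal X\to[0,1]$ of pseudo-dimension at most $d$. This means that the sets $\{(x,v):g(x)>v\}$ shatter no $d+1$ points. For $\{0,1\}$-valued models the pseudo-dimension is the VC dimension. We adopt the usual measurability convention for uniform bounds: every member of $\cH$ is a pointwise limit of a sequence from one countable subclass. By bounded convergence, we may then take $\cH$ to be countable in the proofs. Write $\ell_g(z)=|g(x)-y|$ and $\cE_a(g)=\E_{T_a}\ell_g$.

\begin{definition}[Accuracy parity gap]
The estimand is $\Delta_T(g)=|\cE_0(g)-\cE_1(g)|\in[0,1]$.
\end{definition}

\subsection{Fairness estimator}

As in the proofs of \cite{ZL}, the weight $\omega(z,a)\in[0,B]$ is a fixed function with $\E_{S_a}\omega(z,a)=1$. It may have been fitted on independent data. Put $D_a=\E_{S_a}\omega(z,a)^2$, so that $1\le D_a\le B$. Let $\omega\cD_{S_a}$ be the law with density $\omega(\cdot,a)$ relative to $\cD_{S_a}$. The weights are called \emph{true} if $\omega\cD_{S_a}=\cD_{T_a}$ for both groups.

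\begin{definition}[Complete case estimator]
The estimator is $\widehat\Delta_S(g,\omega)=|\widehat\cE_0(g,\omega)-\widehat\cE_1(g,\omega)|$, where
$\widehat\cE_a(g,\omega)=n_a^{-1}\sum_{i=1}^{n_a}\omega(z_{a,i},a)\,\ell_g(z_{a,i})$.
\end{definition}

\section{Main Results}

\subsection{An upper bound}

For $\delta\in(0,1)$, the constants of \cite{ZL} are
\[
C_a=\begin{cases}
\log\dfrac{(d+1)(8e)^{d+1}}{\delta}+\dfrac d2\log\dfrac{n_a}{2D_a}&\text{in classification},\\[3mm]
\log\left[\dfrac4\delta\left(\dfrac{8e}{d}\right)^{d}\right]+\dfrac{3d}2\log\dfrac{n_a}{\sqrt[3]{2D_a}}&\text{in regression, where } n_a\ge d,
\end{cases}
\]
and the sampling terms are
\[
r_a=\sqrt{\frac{B\,C_a}{n_a\left[(1+\frac{D_a}{B})\log(1+\frac{B}{D_a})-1\right]}}\,.
\]
Theorem 1 of \cite{ZL} asserts that, if $D_a\le n_a/8$ for both groups, then with probability at least $1-\delta$,
\begin{equation}\label{eq:ZL}
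\bigl|\Delta_T(g)-\widehat\Delta_S(g,\omega)\bigr|\le\sum_{a\in\{0,1\}}\Bigl[\TV(\cD_{T_a},\omega\cD_{S_a})+r_a\Bigr].
\end{equation}

\begin{theorem}\label{thm:1}
Suppose that $D_a\le n_a/8$ for both groups, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $g\in\cH$ satisfies
\[
\bigl|\Delta_T(g)-\widehat\Delta_S(g,\omega)\bigr|\le\sum_{a\in\{0,1\}}\Bigl[\TV(\cD_{T_a},\omega\cD_{S_a})+\max(r_a,r_a^2)\Bigr].
\]
\end{theorem}

Appendix A contains the whole proof.

\begin{corollary}\label{cor}
On the event of Theorem~\ref{thm:1}, the following hold for all $g\in\cH$.
\begin{enumerate}
\item[(i)] If $r_0,r_1\le1$, then \eqref{eq:ZL} holds exactly as stated.
\item[(ii)] For any values of $r_0$ and $r_1$, \eqref{eq:ZL} holds with $\widehat\Delta_S$ replaced by $\min(\widehat\Delta_S,1)$.
\end{enumerate}
\end{corollary}

Part (i) is immediate. For (ii), capping the estimate at $1$ cannot move it away from $\Delta_T\in[0,1]$, which settles the case $r_0,r_1\le 1$. In the other case, the right side of \eqref{eq:ZL} exceeds $1$ and the capped error does not.

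Part (i) is the range assumed in the proof in \cite{ZL}. The next result, proved in Appendix C, shows that its threshold cannot be raised.

\begin{proposition}\label{prop}
For every $r>1$ there is a classification problem satisfying the assumptions of \cite[Theorem 1]{ZL}, with true weights, $d=1$, $r_0=r$ and $r_1\le1$, in which \eqref{eq:ZL} fails for a fixed $g$ with probability greater than $\delta$.
\end{proposition}

\begin{remark}
The proof of Theorem~\ref{thm:1} gives more. It only needs $D_a\le n_a$, and in both classification and regression $C_a$ may be replaced by the smaller constant $\log(4/\delta)+\frac d2\log(1+3n_a/D_a)$.
\end{remark}

\subsection{A lower bound}

Fix $g$. Let $\sigma_a^2=\operatorname{Var}_{S_a}(\omega\ell_g)$ and $\tau^2=\sigma_0^2/n_0+\sigma_1^2/n_1$. Write $m=\cE_0(g)-\cE_1(g)$ and $\widehat m=\widehat\cE_0(g,\omega)-\widehat\cE_1(g,\omega)$. The following is \cite[Theorem 2]{ZL}, with the probability raised from $7/1440$.

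\begin{theorem}\label{thm:2}
Suppose that the weights are true and $B^2\le n_0\sigma_a^2$ for both groups. With probability at least $0.24$,
\[
\tau/24\le|\widehat m-m|\le12\tau .
\]
On this event, $|\Delta_T(g)-\widehat\Delta_S(g,\omega)|$ is at least $\tau/24$ if $\widehat\Delta_S(g,\omega)\ge13\tau/2$, and at least $\tau/72$ if $\widehat\Delta_S(g,\omega)\le\tau/72$.
\end{theorem}

The proof is in Appendix B.

\section{A Numerical Example}\label{sec:ex}

A small example shows why \eqref{eq:ZL} needs correcting. Let $\cH$ consist of the two constant classifiers, so $d=1$, and take $g\equiv0$. Let $y=1$ in group $0$ and $y=0$ in group $1$. Then $\Delta_T(g)=1$, and $\widehat\Delta_S(g,\omega)$ is the average weight of the complete cases in group $0$.

In group $1$, let data be missing completely at random, with $\omega\equiv1$. In group $0$, fix $B>1$ and put $p=1/(2B-1)$. Let an always observed feature set $\omega=B$ for a fraction $Bp$ of the population and $\omega=1/2$ for the rest, and let a case be complete with probability $1/(2\omega)$. These weights are true. A complete case in group $0$ has weight $B$ with probability $p$, and $D_0=(B+1)/2$.

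Now take $B=99$, $n_0=n_1=400$ and $\delta=200^{-400}$. Then $D_0=50=n_0/8$, $r_0<29$ and $r_1<13$, so the right side of \eqref{eq:ZL} is below $42$. With probability $197^{-400}>\delta$, every complete case in group $0$ has weight $99$, and the error is $98$.

\section{Discussions}

Symmetrization makes a hypothesis class finite by restricting it to a doubled sample, and in its standard form this costs a constant factor in the exponent. Our proof restricts the class to the proposals of a rejection sampler, and pays only a polynomial factor in front of the exponential. The number of proposals that matter is of order $n_a/D_a$, which explains why this effective sample size appears in $C_a$. Like the proof in \cite{ZL}, ours does not cover weights fitted on the same cases that are used to estimate fairness.

\appendix

\section{Proof of Theorem \ref{thm:1}}

We first treat one group. Let $z_1,\dots,z_N$ be independent with law $P$. Write $Pf=\int f\,dP$ and $S(f)=\sum_{i=1}^N(f(z_i)-Pf)$. We use Sauer's lemma \cite{Sauer}: a family of sets that shatters no $d+1$ points has at most $\sum_{k\le d}\binom Kk$ traces on $K$ points.

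\begin{lemma}\label{lem}
Let $\mathcal L$ be either $\{\ell_g:g\in\cH\}$ or $\{1-\ell_g:g\in\cH\}$. Let $\alpha>0$ and $\beta\ge0$ be $P$-integrable functions, and put $q_\ell=\alpha+\beta\ell$ and $\rho=P\beta/P\alpha$. Then
\[
\E\sup_{\ell\in\mathcal L}\Lambda_\ell\le(1+N\rho)^d,\qquad\text{where}\quad \Lambda_\ell=\prod_{i=1}^N\frac{q_\ell(z_i)}{Pq_\ell}.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $\mathcal L$ is finite. Fix one representing $g$ for each $\ell$.

Draw independent proposals $\xi_j=(x_j,y_j)$, $j\ge1$, with $P$-density proportional to $\alpha+\beta$. Independently mark each one \emph{safe} with probability $\alpha(\xi_j)/(\alpha+\beta)(\xi_j)$, and give it an independent uniform $V_j\in[0,1]$. Every $\ell$ accepts all safe proposals. The function $\ell_g$ accepts an unsafe proposal when exactly one of $g(x_j)$ and $y_j$ exceeds $V_j$, and $1-\ell_g$ accepts it in the opposite case. Given $\xi_j$, the probability that $\ell$ accepts is therefore $q_\ell(\xi_j)/(\alpha+\beta)(\xi_j)$. So the vector $Z^\ell$ of the first $N$ proposals accepted by $\ell$ has density $\Lambda_\ell$ relative to $P^N$.

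Partition the sample space into sets $F_\ell$ on which $\Lambda_\ell$ is maximal, breaking ties in a fixed order. Because these sets are disjoint,
\[
\E\max_\ell\Lambda_\ell=\sum_\ell\int_{F_\ell}\Lambda_\ell\,dP^N=\sum_\ell\Pr(Z^\ell\in F_\ell)\le\E\,\#\{Z^\ell:\ell\in\mathcal L\},
\]
where $\#$ counts distinct vectors.

Let $K$ be the number of unsafe proposals before the $N$th safe one. By that time every $\ell$ has accepted $N$ proposals. Hence $Z^\ell$ depends on $\ell$ only through the $K$ bits $1\{g(x_j)>V_j\}$ at those unsafe proposals, and by Sauer's lemma there are at most $\sum_{k\le d}\binom Kk$ distinct vectors. Each proposal is safe with probability $1/(1+\rho)$, so $K$ is negative binomial, with $\E(1+u)^K=(1-\rho u)^{-N}$ for small $u$. Comparing coefficients gives $\E\binom Kk=\binom{N+k-1}{k}\rho^k\le(N\rho)^k$. The sum over $k\le d$ is at most $(1+N\rho)^d$.
\end{proof}

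\begin{theorem}\label{thm:3}
Let $0\le w\le B$, $Pw=1$ and $D=Pw^2$. Put $\gamma=\frac1B\left[(1+\frac DB)\log(1+\frac BD)-1\right]$. For every $r>0$,
\[
\Pr\Bigl(\sup_{g\in\cH}|S(w\ell_g)|>N\max(r,r^2)\Bigr)\le2\,(1+3N/D)^{d/2}\,e^{-N\gamma r^2}.
\]
\end{theorem}

\begin{proof}
Put $\theta=\frac1B\log(1+\frac BD)$ and $\kappa=(1-\theta D)/B\ge0$, so that $\gamma=\theta-\kappa$. Let $s=\min(r,1)$, $t=\max(r,r^2)$ and $\lambda=s\theta$. The function $(e^x-1-x)/x^2$ is increasing on $\mathbb R$, and $\pm\lambda w\le\theta B$. Comparing with its value at $\theta B$ gives Bennett's estimate
\begin{equation}\label{eq:ben}
e^{\pm\lambda w}\le1\pm\lambda w+s^2\kappa\,w^2/D .
\end{equation}
In particular, $\E e^{\pm\lambda S(w)}\le e^{Ns^2\kappa}$.

Apply Lemma~\ref{lem} with $\alpha=e^{-\lambda w}$ and $\beta=e^{\lambda w}-e^{-\lambda w}$, so that $q_\ell=(1-\ell)e^{-\lambda w}+\ell e^{\lambda w}$. We have $Pe^{\lambda w}\,Pe^{-\lambda w}\ge1$ by Cauchy--Schwarz, and $e^{\lambda w}\le e^{\theta w}\le1+w/D$ by convexity on $[0,B]$. Hence
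\[
1+\rho=Pe^{\lambda w}/Pe^{-\lambda w}\le(Pe^{\lambda w})^2\le(1+1/D)^2\le1+3/D .
\]
Let $f_\ell=w(2\ell-1)$. Convexity gives $e^{\lambda f_\ell}\le q_\ell$, and \eqref{eq:ben} gives $Pq_\ell\le\exp(\lambda Pf_\ell+s^2\kappa)$. Thus $e^{\lambda S(f_\ell)}\le e^{Ns^2\kappa}\Lambda_\ell$, and for either choice of $\mathcal L$ the lemma yields
\[
\E\sup_{\ell\in\mathcal L}e^{\lambda S(f_\ell)}\le(1+3N/D)^d\,e^{Ns^2\kappa}.
\]
Since $w\ell_g=\frac12(w+f_{\ell_g})$ and $-w\ell_g=\frac12(-w+f_{1-\ell_g})$, Cauchy--Schwarz now gives, for either sign,
\[
\E\sup_{g\in\cH}e^{\pm\lambda S(w\ell_g)}\le(1+3N/D)^{d/2}\,e^{Ns^2\kappa}.
\]
Apply Markov's inequality at level $e^{N\lambda t}$ and add the two tails. As $s\le t$ and $st=r^2$, the exponent satisfies $\lambda t-s^2\kappa\ge st(\theta-\kappa)=\gamma r^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
We have $(d+1)8e\ge4$ in classification and $n_a/d\ge1$ in regression. So in both cases
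\[
C_a\ge\log\frac4\delta+d\log(8e)+\frac d2\log\frac{n_a}{2D_a}\ge\log\frac4\delta+\frac d2\log\Bigl(1+\frac{3n_a}{D_a}\Bigr).
\]
Apply Theorem~\ref{thm:3} with $P=\cD_{S_a}$, $w=\omega(\cdot,a)$, $N=n_a$ and $r=r_a$, for which $N\gamma r^2=C_a$. With probability at least $1-\delta/2$,
\[
\bigl|\widehat\cE_a(g,\omega)-\E_{S_a}\omega\ell_g\bigr|\le\max(r_a,r_a^2)\qquad\text{for all }g\in\cH .
\]
Also $|\E_{S_a}\omega\ell_g-\cE_a(g)|\le\TV(\cD_{T_a},\omega\cD_{S_a})$, because $0\le\ell_g\le1$. A union bound over $a$ and the inequality $|\Delta_T-\widehat\Delta_S|\le\sum_a|\cE_a-\widehat\cE_a|$ finish the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}

\begin{proof}
With true weights, $X=\widehat m-m$ is a sum of independent centered terms $X_i$, and $\E X^2=\tau^2$. Each term satisfies $|X_i|\le B/n_0\le\sigma_0/\sqrt{n_0}\le\tau$. Hence $\E X^4\le3\tau^4+\sum_i\E X_i^4\le4\tau^4$. The Paley--Zygmund inequality states that $\Pr(Y>c\,\E Y)\ge(1-c)^2(\E Y)^2/\E Y^2$ for $Y\ge0$ and $0<c<1$. Applying it to $Y=X^2$, together with Chebyshev's inequality, gives
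\[
\Pr\bigl(\tau/24\le|X|\le12\tau\bigr)\ge\frac14\Bigl(\frac{575}{576}\Bigr)^2-\frac1{144}>0.24 .
\]
Next, $\Delta_T=|m|$, $\widehat\Delta_S=|\widehat m|$, and $\bigl||m|-|\widehat m|\bigr|=\min(|X|,|2\widehat m-X|)$. On the event above, $|2\widehat m-X|\ge13\tau-12\tau=\tau$ if $|\widehat m|\ge13\tau/2$. If instead $|\widehat m|\le\tau/72$, then $|2\widehat m-X|\ge\tau/24-\tau/36=\tau/72$.
\end{proof}

\section{Proof of Proposition \ref{prop}}

\begin{proof}
Let $h(x)=(1+x)\log(1+x)-x$. The ratio $h(x)/x^2=\int_0^1\frac{1-v}{1+vx}\,dv$ is strictly decreasing. Since $r>1$, we can choose $t\in(r,r+1)$ with $h(2t)<r^2h(2)$.

Take the problem of Section~\ref{sec:ex}, with $B$ large and $p=1/(2B-1)$. Let $M$ be the number of complete cases of weight $B$ in group $0$, which is binomial with parameters $n_0$ and $p$. Then $\widehat\Delta_S-\Delta_T=\frac12\bigl(M/(n_0p)-1\bigr)$, and this exceeds $t$ exactly when $M>n_0p'$, where $p'=(1+2t)p<1$. By Cram\'er's theorem for the binomial law, this event has probability $e^{-n_0J+o(n_0)}$ as $n_0\to\infty$, where
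\[
J=p'\log\frac{p'}{p}+(1-p')\log\frac{1-p'}{1-p}.
\]
Let $\gamma$ be as in Theorem~\ref{thm:3}, with $D=D_0=(B+1)/2$. As $B\to\infty$ we have $BJ\to h(2t)/2$ and $B\gamma\to h(2)/2$. Fix $B$ so large that $J<\gamma r^2$.

Set $\delta=2(8e)^2\sqrt{n_0/(2D_0)}\,e^{-n_0\gamma r^2}$, which makes $r_0=r$. For large $n_0$ we have $n_0\ge8D_0$, and the error exceeds $t$ with probability greater than $\delta$. Finally, take $n_1\ge n_0$ so large that $r_1<t-r$. The right side of \eqref{eq:ZL} is then $r_0+r_1<t$.
\end{proof}

\end{document}
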